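\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\begin{document}

\title{Supporting the Core with Few Bidder-Dependent Prices in Electricity Markets with Bounded Integer Quantities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karaca and Kamgarpour proved that an electricity market mechanism is core-selecting exactly when its outcomes are competitive equilibria in nonlinear prices. Their construction gives every bidder its own price function. We strengthen this equivalence for markets in which $t$ types of supply are traded in integer lots, and each bidder and each network device can vary each quantity by at most $\Delta$ lots. Costs are arbitrary. For fixed $t$, every core outcome is an equilibrium in which all but $O(\Delta^t\log 2\Delta)$ bidders face one common schedule for deviations from their dispatch, however many bidders there are. In a bidder-optimal core outcome, the payments to these bidders are also one common function of the quantity supplied. For $\Delta\geq2$, some markets need $\Delta^t$ different price functions in every equilibrium, so the exponent is optimal. In zonal transport networks where each bidder supplies a single type, $4t^2\Delta^2$ exceptions suffice.
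\end{abstract}

\section{Introduction}

Wholesale electricity markets must clear bids with start-up costs, minimum outputs and indivisible blocks. Locational marginal prices~\cite{schweppe} support the efficient dispatch when the market is convex, but with such bids a supporting linear price may not exist. The usual remedy combines a common price with individual side payments~\cite{oneill,gribik,azizan}; see~\cite{ahunbay} for the trade-offs involved.

Core-selecting mechanisms~\cite{day} instead choose payments that no coalition of the operator and some bidders can improve upon. Karaca and Kamgarpour~\cite[Theorem~1]{kk} proved that these are precisely the mechanisms whose outcomes are competitive equilibria in nonlinear prices. Their theorem carries results on assignment and package auctions~\cite{shapley,bo} over to general electricity markets.

The prices in that theorem are entirely personal: each bidder is quoted its own bid curve plus its own profit. As observed in~\cite{kk}, such discrimination can be unacceptable to participants and regulators. It cannot always be avoided~\cite{bo}. Lahaie and Parkes~\cite{lp} showed that anonymous prices support the core of a package auction with superadditive valuations, and that this domain is maximal for their existence. This leaves a quantitative question. When bids are arbitrary, how many bidders need a personal price function? Limited price discrimination has been studied for revenue maximization~\cite{jinli}, but we are not aware of an earlier answer for exact equilibria that support the whole core.

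We study this question for markets with $t$ types of supply and integer quantities, in which every bidder and every network device has a range of at most $\Delta$ lots. There are four contributions. First, for fixed $t$, we prove that a mechanism is core-selecting if and only if its outcomes are equilibria in which all but $O(\Delta^t\log2\Delta)$ bidders share one deviation schedule. Second, for bidder-optimal mechanisms, we show that these bidders are also paid by one anonymous rule. Third, we give a lower bound that matches the first result up to the logarithm. It also shows that no bound independent of the number of bidders holds in the full generality of~\cite{kk}. Finally, we give a polynomial bound for zonal transport networks with single-type bidders, and we extend the main theorem to a class of markets with continuous dispatch.

The proof uses the Steinitz lemma in the manner of Eisenbrand and Weismantel~\cite{ew}. A direct use of their proximity bound would set aside about $\Delta^t$ bidders for each of about $\Delta^t$ possible deviations, as is done for knapsack items in~\cite{prw}. This leads to $\Delta^{2t}$ exceptions, and our main task is to halve the exponent. To do so, we trade the number of distinct deviations against their multiplicities. That idea comes from the fine-grained proximity results for knapsack~\cite{clmz,jin}; see~\cite{cmz} for recent algorithms with several constraints. Our version must allow several mutually exclusive options per bidder, as well as the repeated use of one bidder's offer that a common schedule permits.

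Section~\ref{sec:2} describes the market and recalls the known equivalence. Section~\ref{sec:3} states the results, and Section~\ref{sec:4} works through an example. The appendix contains the proofs.

\section{Mechanism Framework}\label{sec:2}

A central operator procures $t$ types of supply from a finite set of bidders $L$. Fix an integer $\Delta\geq1$. Throughout, $\norm{\cdot}$ is the maximum norm and $e_1,\ldots,e_t$ are the unit vectors. The quantities that can be ordered from a bidder form a box $\Omega\subset\Z^t$ that contains $0$ and has sides of length at most $\Delta$. A reverse auction has $\Omega=\{0,\ldots,\Delta\}^t$, and other boxes describe exchanges. Bidder $l$ submits an arbitrary bid $c_l:\X_l\to\R$, where $0\in\X_l\subseteq\Omega$ and $c_l(0)=0$. We set $c_l=\infty$ outside $\X_l$. All utilities below refer to the submitted bids.

The operator controls any finite number of \textit{devices}. Device $j$ injects $y_j\in\Y_j$ at an arbitrary real cost $d_j(y_j)$, where $\Y_j\subset\Z^t$ has diameter at most $\Delta$. Write $d(y)=\sum_jd_j(y_j)$. Given a demand $D\in\Z^t$, a \textit{dispatch} is a pair $(x,y)$ with $x_l\in\Omega$, $y_j\in\Y_j$ and $\sum_lx_l+\sum_jy_j=D$. For $S\subseteq L$, let
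\begin{equation}\label{eq:market}
J(S)=\min\Big\{\sum_{l\in S}c_l(x_l)+d(y)\ \Big|\ (x,y)\text{ is a dispatch},\ x_l=0\ \ \forall l\notin S\Big\}.
\end{equation}
We assume $J(L)<\infty$. A \textit{mechanism} maps each bid profile to an optimal dispatch $(x^*,y^*)$ and payments $p_l$. The utilities are $u_l=p_l-c_l(x_l^*)$ and $u_0=-\sum_lp_l-d(y^*)$.

This is a subclass of the markets in~\cite{kk}. Types can distinguish zones, periods and reserve products. A transport line, an elastic load or a disposal option with convex cost splits into unit devices, so its capacity does not affect $\Delta$. AC power flow constraints are not covered.

\subsection{Core-selecting mechanisms}

The \textit{core} is the set of $u\in\R\times\R_+^{L}$ such that
\begin{equation*}
u_0+\sum_{l\in L}u_l=-J(L),\qquad u_0+\sum_{l\in S}u_l\geq-J(S)\quad\forall S\subseteq L.
\end{equation*}
A mechanism is \textit{core-selecting} if its utilities always belong to the core. A core point is \textit{bidder-optimal} if no other core point gives every bidder at least as much. Examples are the outcome of the maximum payment core-selecting (MPCS) mechanism of~\cite{kk}, and the Vickrey-Clarke-Groves (VCG) outcome whenever it is in the core.

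\subsection{Competitive equilibrium}

\begin{definition}\label{def:ce}
A dispatch $(x^*,y^*)$ and functions $\psi_l:\Omega\to\R$ with $\psi_l(0)=0$ form a competitive equilibrium if
\begin{itemize}
\item[(i)] $x_l^*$ maximizes $\psi_l-c_l$ over $\X_l$ for every $l\in L$, and
\item[(ii)] $(x^*,y^*)$ minimizes $\sum_l\psi_l(x_l)+d(y)$ over all dispatches.
\end{itemize}
\end{definition}

In (ii), the operator may order any quantity in $\Omega$ from any bidder. A mechanism \textit{ensures} an equilibrium if, for every bid profile, its dispatch is part of an equilibrium with $\psi_l(x_l^*)=p_l$ for all $l$. The next lemma is the content of~\cite[Theorem~1]{kk}. Appendix~\ref{app:known} repeats the short argument.

\begin{lemma}\label{lem:known}
(a) In a competitive equilibrium, the dispatch is optimal and the utilities are in the core.

(b) Let $(x^*,y^*)$ be optimal and let $u$ be in the core. Put $f_l(0)=0$ and $f_l(x)=c_l(x)+u_l$ for $x\neq0$. Then $f_l(x_l^*)=p_l$, and $(x^*,y^*)$ minimizes $\sum_lf_l(x_l)+d(y)$ over all dispatches.
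\end{lemma}

\section{Equilibria with Few Bidder-Dependent Prices}\label{sec:3}

We first replace most of the functions $f_l$ by a single schedule. We then show that the number of remaining exceptions is nearly optimal, and we close with two variants of the market.

\subsection{Core selection via a common schedule}

\begin{definition}
An equilibrium with payments $p_l=\psi_l(x_l^*)$ has at most $K$ exceptions if there are a set $E\subseteq L$ with $|E|\leq K$ and a function $\varphi:\Z^t\to\R$ with $\varphi(0)=0$ such that
\begin{equation}\label{eq:common}
\psi_l(x)=p_l+\varphi(x-x_l^*)\qquad\forall l\notin E,\ \forall x\in\Omega\setminus\{0\}.
\end{equation}
\end{definition}

Thus $\varphi$ works like a published imbalance tariff. For every bidder outside $E$, a deviation $s$ to another nonzero quantity changes the payment by the same amount $\varphi(s)$.

The two equilibrium conditions pull $\varphi$ in opposite directions. By (i), the schedule must not tempt even the bidder outside $E$ for whom a deviation is cheapest. The operator can then buy this deviation at the same low price from many bidders at once, which threatens (ii). We therefore need a small set $E$ such that copying the offers outside $E$ is useless.

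To make this precise, let $I$ be a finite set of participants, and call the elements of $\mathbb S=\{s\in\Z^t\mid 0<\norm{s}\leq\Delta\}$ \textit{moves}. Participant $i$ offers the moves in a set $\mathbb S_i\subseteq\mathbb S$ at costs $r_i(s)\geq0$. A \textit{plan} $\pi$ assigns a weight $\pi_{is}\geq0$ to each $i\in I$ and $s\in\mathbb S_i$. Its \textit{count} of $s$, its \textit{sum} and its \textit{cost} are
\begin{equation*}
\pi(s)=\sum_i\pi_{is},\qquad\sigma(\pi)=\sum_s\pi(s)\,s,\qquad r(\pi)=\sum_{i,s}\pi_{is}\,r_i(s).
\end{equation*}
The \textit{load} of $i$ is $\sum_s\pi_{is}$. A plan is \textit{admissible} if all loads are at most one. It is \textit{$E$-admissible} if the loads of the participants in $E$ are at most one. Set
\begin{equation*}
V=(19t\Delta)^t.
\end{equation*}

\begin{lemma}\label{lem:kernel}
There is a set $E\subseteq I$ with $|E|\leq2900\,tV\log_2V$ and the following property. For every integer $E$-admissible plan whose sum has norm at most $t\Delta$, there is an integer admissible plan with the same sum and no larger cost.
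\end{lemma}

The proof is in Appendix~\ref{app:kernel}. The lemma leads to our main result.

\begin{theorem}\label{thm:main}
Let $K=3000\,tV\log_2V$.

(a) A mechanism for the market~\eqref{eq:market} is core-selecting if and only if it ensures a competitive equilibrium with at most $K$ exceptions.

(b) For a bidder-optimal core outcome, this equilibrium can be chosen so that~\eqref{eq:common} also holds at $x=0$. Then $p_l=-\varphi(-x_l^*)$ for every $l\notin E$, and there are at most $K+(\Delta+1)^t$ different price functions.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The equilibrium is exact, and it leaves the dispatch and the payments of the mechanism unchanged. The bound does not depend on the costs, the demand, or the numbers of bidders and devices.

In part (a), the base payments $p_l$ must be allowed to be personal, since pay-as-bid is core-selecting. Part (b) removes this dependence for mechanisms such as MPCS. Outside $E$, bidders with equal dispatch then receive equal payments and face identical price functions.

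\subsection{A nearly matching lower bound}

The next result shows that the exponent cannot be lowered, even if the designer is free to choose the core outcome.

\begin{theorem}\label{thm:lower}
For all $t\geq1$ and $\Delta\geq2$, there is a reverse auction of the form~\eqref{eq:market}, without devices, that contains $\Delta^t$ bidders with the following property. In every competitive equilibrium, they are all dispatched at $e_1$, and their increments $\psi_l(2e_1)-\psi_l(e_1)$ are pairwise different. Hence every equilibrium uses at least $\Delta^t$ price functions and needs at least $\Delta^t-1$ exceptions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its case $t=1$ also explains our assumptions. Dividing all quantities by $\Delta$ gives a market with quantities in $[0,1]$ in which all bidders but one need pairwise different prices. Thus a lot size is needed. Alternatively, turning the block bidder of that construction into a device leaves bids of at most two lots, and the bidders still need pairwise different prices. Thus the bound on the devices is needed too.

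\subsection{Zonal markets and continuous dispatch}

The lower bound relies on bids that link different types. Without such links, and on a transport network, the dependence on $t$ is polynomial.

\begin{proposition}\label{prop:zonal}
Suppose that each $\X_l$ lies on one coordinate axis, and that each device has two states whose difference has the form $\pm e_a$ or $e_a-e_b$. Then Theorem~\ref{thm:main} holds with $K=4t^2\Delta^2$.
\end{proposition}

The proof is in Appendix~\ref{app:zonal}. Next, we allow divisible quantities and ask only for integer breakpoints. A \textit{grid face} is a closed face, of any dimension, of a unit cube with integer vertices.

\begin{proposition}\label{prop:cont}
Replace $\Omega$ by its convex hull and allow real dispatches, keeping $D\in\Z^t$ and the diameter bounds. Suppose that every $\X_l$ and $\Y_j$ is a union of grid faces, and that the corresponding cost is affine on each of them. Then an integer optimal dispatch exists. Theorem~\ref{thm:main} holds, with $\varphi$ defined on $\R^t$, for mechanisms that select such a dispatch.
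\end{proposition}

The proof is in Appendix~\ref{app:cont}. The proposition covers multi-period markets in a single zone with stepwise bids, start-up costs, positive minimum outputs and minimum up and down times, provided that all breakpoints are integers. It does not cover continuous ramping limits or continuous line flows.

\section{Numerical Example}\label{sec:4}

Let $t=1$, $\Delta=2$, $n\geq2$ and $D=n+2$. Bidder $l\in\{1,\ldots,n\}$ offers one lot at cost $0$ or two lots at cost $l$. A block bidder offers exactly two lots at cost $2.5$. The optimal dispatch accepts the block and one lot from every other bidder. The VCG payments are $3$ for the block, $2$ for bidder~$1$, and $1$ for the rest.

Lemma~\ref{lem:known} would give $n+1$ different price functions. The following two are enough.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Bidders & $\psi(0)$ & $\psi(1)$ & $\psi(2)$\\
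\hline
Bidder $1$ and the block bidder & $0$ & $2$ & $3$\\
\hline
Bidders $2,\ldots,n$ & $0$ & $1$ & $3$\\
\hline
\end{tabular}
\end{center}
Condition (i) is immediate. For (ii), subtract $1.5$ per lot from all prices. A change of one lot then costs the operator $-0.5$ at bidder~$1$ and $0.5$ at any other bidder, while dropping the block costs $0$. By parity, a change at bidder~$1$ must come with another change of one lot. Hence no dispatch is cheaper, and the VCG outcome is an equilibrium with at most two exceptions for every $n$.

\section{Conclusion}

In markets with bounded integer quantities, core-selecting mechanisms need personal price functions for a number of bidders that does not grow with the market. For fixed $t$ and $\Delta\geq2$, the worst case lies between $\Delta^t-1$ and $O(\Delta^t\log\Delta)$. We did not optimize the constants, so the general bound is informative only for large markets. Whether the logarithm can be removed remains open.

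\appendix

\section{Proof of Lemma~\ref{lem:known}}\label{app:known}

(a) Condition (i) gives $\psi_l\leq c_l+u_l$, and evaluating at $0$ gives $u_l\geq0$. If $(x,y)$ attains a finite $J(S)$, then (ii) yields
\begin{equation*}
-u_0\leq\sum_{l\in S}\psi_l(x_l)+d(y)\leq J(S)+\sum_{l\in S}u_l.
\end{equation*}
The cost of $(x^*,y^*)$ equals $-u_0-\sum_{l\in L}u_l$. The case $S=L$ therefore gives optimality and the core equality.

(b) Consider a dispatch, and let $S=\{l\mid x_l\neq0\}$. Its objective value is at least
\begin{equation*}
J(S)+\sum_{l\in S}u_l\geq-u_0=J(L)+\sum_{l\in L}u_l.
\end{equation*}
The value of $(x^*,y^*)$ is $J(L)+\sum_{l:\,x_l^*\neq0}u_l$. So this dispatch is a minimizer, and $u_l=0$ whenever $x_l^*=0$. It follows that $f_l(x_l^*)=p_l$ for all $l$. \QEDA

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\subsection{Auxiliary results}

The first two lemmas are standard consequences of the theorems of Steinitz and Kneser.

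\begin{lemma}\label{lem:steinitz}
Consider a finite family of vectors in $\Z^t$ of norm at most $2\Delta$, whose sum has norm at most $6t\Delta$. It can be ordered so that all partial sums have norm at most $8t\Delta$. If it has at least $V$ members, then some nonempty subfamily sums to zero.
\end{lemma}

\noindent\textit{Proof.} The Steinitz lemma~\cite{gs} states that vectors in $\R^t$ of norm at most $1$ and with sum zero can be ordered so that all partial sums have norm at most $t$. Let $b$ be the sum of our family. Append $3t$ copies of $-b/(3t)$, and order the vectors so that all partial sums have norm at most $2t\Delta$. Deleting the appended vectors changes each partial sum by at most $6t\Delta$. Finally, the partial sums take at most $(16t\Delta+1)^t\leq V$ values. With at least $V$ members, two of them coincide, counting the empty sum. \QEDA

\begin{lemma}\label{lem:kneser}
If a set $A$ containing $0$ generates a finite abelian group $G$, then every element of $G$ is a sum of at most $2|G|/|A|$ elements of $A$.
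\end{lemma}

\noindent\textit{Proof.} Let $h=\lfloor2|G|/|A|\rfloor$, and let $H$ be the stabilizer of the $h$-fold sumset $hA$. Kneser's theorem~\cite[Chapter~4]{nathanson} states that $|hA|\geq h|A+H|-(h-1)|H|$. If $hA\neq G$, then $H\neq G$, so $A\not\subseteq H$ and $|A+H|\geq2|H|$. This gives $|hA|\geq(h+1)|A|/2>|G|$, which is impossible. \QEDA

\medskip
The third lemma shows that copies are useless as long as the counts stay within given quotas.

\begin{lemma}\label{lem:quota}
Given positive integers $(n_s)_{s\in\mathbb S}$, there is a set $E\subseteq I$ with $|E|\leq\sum_sn_s$ and the following property. For every $E$-admissible plan $\pi$ with $\pi(s)\leq n_s$ for all $s$, there is an admissible plan with the same counts and no larger cost. It can be chosen integer if $\pi$ is integer.
\end{lemma}

\noindent\textit{Proof.} Create $n_s$ tickets for each move $s$, and join them to each participant $i$ with $s\in\mathbb S_i$ by edges of cost $r_i(s)$. Among the matchings of maximum cardinality, let $M$ have minimum cost. Let $E$ be the set of participants that it covers.

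An integer plan $\pi$ as in the statement is a matching $M'$ of tickets to participants in $E$ and to distinct copies of participants outside $E$. Suppose that $M'$ uses a copy. Follow the maximal path from that copy whose edges alternate between $M'$ and $M$. All other participants on this path are in $E$, so replacing the copy by its original gives an alternating path for $M$.

This path cannot end at a ticket, since it would then augment $M$. So it ends at a participant in $E$ that $M'$ does not cover. By the choice of $M$, its $M$-edges cost no more than its $M'$-edges. Exchanging them in $M'$ keeps the tickets, does not raise the cost, and removes one copy. Repeating this proves the integer case.

The $E$-admissible plans within the quotas form a bipartite transportation polytope with integer data, whose vertices are integer. The fractional case follows by taking convex combinations. \QEDA

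\subsection{Choosing the quotas}

We may assume that all costs $r_i(s)$ are positive. Indeed, add $\eta>0$ to each of them and let $\eta\to0$. There are finitely many sets $E$ and finitely many integer admissible plans, so a set that works along a sequence $\eta\to0$ also works in the limit.

For $m\in\{2,4,8,\ldots\}$ and $s\in\mathbb S$, define
\begin{equation}\label{eq:N}
N_m(s)=\min\{r(\pi)\mid\pi\text{ is admissible},\ \norm{\sigma(\pi)}\leq t\Delta,\ \pi(s)\geq m\}\in(0,\infty].
\end{equation}
Fractional plans are allowed here. For $m<V$, put $k_m=\lceil128\,tV/m\rceil\leq129\,tV/m$. Let $T_m$ consist of $k_m$ moves with the smallest finite values of $N_m$, or of all moves with finite values if there are fewer. For $m\geq V$, put $T_m=\emptyset$.

Let $m(s)$ be the smallest level $m$ with $s\notin T_m$, and set $n_s=11\,m(s)$. If $m(s)>2$, then $s\in T_{m(s)/2}$. Hence
\begin{equation*}
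\sum_sn_s\leq11\Big(2|\mathbb S|+\sum_{m<V}2mk_m\Big)\leq22V+2838\,tV\log_2V\leq2900\,tV\log_2V.
\end{equation*}
Let $E$ be the set that Lemma~\ref{lem:quota} provides for these quotas.

\subsection{Cheapest plans respect the quotas}

Fix $b$ with $\norm{b}\leq t\Delta$ that is the sum of some integer $E$-admissible plan. Let $W$ be a cheapest such plan, which exists because costs are positive. By Lemma~\ref{lem:quota}, it suffices to show that $W(s)\leq n_s$ for all $s$.

Suppose not. Let $\theta<1$ be the minimum of $n_s/W(s)$ over the moves that $W$ uses. From now on, $s$ is a move attaining this minimum, and $m=m(s)$. No nonempty part of $W$ sums to zero, since it could be deleted. So $W$ has fewer than $V$ moves by Lemma~\ref{lem:steinitz}, and in particular $m<V$.

The plan $\theta W$ respects the quotas and has count $11m$ of $s$. By Lemma~\ref{lem:quota}, the value $N=N_m(s)$ is finite. Since $s\notin T_m$, the set $T=T_m$ has exactly $k=k_m$ elements. For each $v\in T$, there is a plan $Y^v$ that attains $N_m(v)\leq N$. Put $q=2V/k$. From $128\,tV/m\leq k\leq(3\Delta)^t$ we obtain
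\begin{equation}\label{eq:q}
m\geq64\,tq,\qquad q\geq12\,t.
\end{equation}
We will show that all but $q$ moves of $W$ can be replaced at a cost of at most $N/2$. The replaced moves must then be cheap themselves, and this will contradict the definition of $N$.

\medskip
\noindent\textit{Step 1: Cheap participants and a basis.} Let $v\in T$. In $Y^v$, the participants with $r_i(v)>2N/m$ contribute at most $m/2$ to the count of $v$. The others contribute at least $m/2$, and at most one each. So there is a set $R_v$ of exactly $m/2$ participants who offer $v$ at a cost of at most $2N/m$.

Choose a basis $v_1,\ldots,v_\rho\in T$ of the linear span of $T$ whose parallelepiped has maximum volume. Below, \textit{coordinates} refer to this basis. By Cramer's rule, all coordinates of all $v\in T$ lie in $[-1,1]$.

\medskip
\noindent\textit{Step 2: A cheap integer plan with many basis moves.} The plan $Y=\frac1{4t}\sum_{j=1}^\rho Y^{v_j}$ has loads at most $1/4$, cost at most $N/4$, and a sum of norm at most $t\Delta$. Moreover, $Y(v_j)\geq m/(4t)\geq16q$, and each $R_v$ has total load at most $m/8$.

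Consider the admissible plans that agree with $Y$ in the following quantities: the sum, the count of each $v_j$, the total load of each $R_{v_j}$, and the sum over $v\in T$ of the total load of $R_v$. These are $t+2\rho+1\leq4t$ linear equations on a product of simplices, with one simplex per participant. A cheapest vertex of the resulting polytope lies in a face of the product of dimension at most $4t$. So at most $4t$ participants have fractional weights. Deleting their weights gives an integer admissible plan $Z$ with
\begin{equation}\label{eq:Z}
r(Z)\leq N/4,\qquad\norm{\sigma(Z)}\leq5t\Delta,\qquad Z(v_j)\geq16q-4t\geq15q.
\end{equation}

Let $F$ be the set of $v\in T$ for which $Z$ uses at most $m/4$ members of $R_v$. The load equations imply that every $v_j$ is in $F$. With Markov's inequality, they also give $|F|\geq k/2=V/q$. For $v\in F$, at least $m/4\geq16tq$ members of $R_v$ are unused by $Z$.

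\medskip
\noindent\textit{Step 3: Switching from $W$ to $Z$ almost everywhere.} We arrange the moves of $W$ and $Z$ in pairs $(w,z)$. Each $i\in E$ gives one pair, made of its move in $W$ and its move in $Z$, with $0$ for no move. Each move of $W$ or $Z$ by a participant outside $E$, counted with multiplicity, gives its own pair, whose other entry is $0$. Choosing one entry from every pair always yields an integer $E$-admissible plan.

The differences $z-w$ have norm at most $2\Delta$, and their sum $\sigma(Z)-b$ has norm at most $6t\Delta$. Order the pairs by Lemma~\ref{lem:steinitz}. The partial sums $P_0=0,P_1,\ldots,P_n$ then lie in $Q=\{p\in\Z^t\mid\norm{p}\leq8t\Delta\}$.

We color $Q$ by Ruzsa's covering argument~\cite{tv}. Take a maximal set $C\subseteq Q$ whose translates $c+F$ are pairwise disjoint. These translates lie in a box with at most $(18t\Delta+1)^t\leq V$ integer points, so $|C|\leq V/|F|\leq q$. By maximality, each $p\in Q$ lies in $c+F-F$ for some $c\in C$, and we choose one such $c$ as its color. Let $\Lambda$ be the lattice generated by $F$. Two points of the same color differ by a vector in $\Lambda$ with coordinates in $[-4,4]$.

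Starting at $P_0$, jump to the last partial sum of the same color. Unless this is $P_n$, take one step forward and repeat. No color is visited again after it is left, so there are at most $q$ jumps and at most $q$ single steps. Let $W_0$ and $Z_0$ be the parts of $W$ and $Z$ in the pairs of the single steps. Each has at most $q$ moves. Put $W_1=W-W_0$ and $Z_1=Z-Z_0$. Adding up the jumps gives
\begin{equation}\label{eq:g}
g:=\sigma(Z_1)-\sigma(W_1)\in\Lambda,\qquad g=\sum_jg_jv_j,\qquad|g_j|\leq4q.
\end{equation}

\noindent\textit{Step 4: Restoring the sum.} Let $G$ be the quotient of $\Lambda$ by the lattice generated by $3v_1,\ldots,3v_\rho$. Each class contains an integer vector with coordinates in $[-3/2,3/2)$, so $|G|\leq(3t\Delta+1)^t\leq V$. Distinct elements of $F$ lie in distinct classes, because their coordinates differ by at most $2$. By Lemma~\ref{lem:kneser}, the class of $-g$ is a sum of at most $2V/|F|\leq2q$ classes of elements of $F$. Therefore
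\begin{equation*}
-g=a_1+\cdots+a_h+\sum_j\alpha_jv_j,\qquad a_1,\ldots,a_h\in F,\quad h\leq2q,\quad\alpha_j\in\Z.
\end{equation*}
Comparing coordinates gives $|\alpha_j|\leq6q$.

The integer $E$-admissible plan $W_0+Z_1$ has sum $b+g$. By~\eqref{eq:Z}, it contains each $v_j$ at least $14q$ times. For each $\alpha_j<0$, delete $|\alpha_j|$ moves $v_j$. Then add the moves $a_1,\ldots,a_h$, and $\alpha_j$ moves $v_j$ for each $\alpha_j>0$. This makes at most $8tq$ additions.

For every $v\in F$, at least $16tq-q$ members of $R_v$ are unused by both $Z$ and $W_0$. So the additions can be given to distinct unused participants, at a total cost of at most $8tq\cdot2N/m\leq N/4$. The result is an integer $E$-admissible plan with sum $b$ and cost at most $r(W_0)+N/2$. Since $W$ is cheapest,
\begin{equation}\label{eq:W1}
r(W_1)\leq N/2.
\end{equation}

\noindent\textit{Step 5: The contradiction.} We construct three admissible plans.
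\begin{itemize}
\item The plan $\theta W_1$ is $E$-admissible and respects the quotas. By Lemma~\ref{lem:quota} and~\eqref{eq:W1}, there is an admissible plan $\pi_1$ with sum $\theta\sigma(W_1)$, cost at most $N/2$, and $\pi_1(s)\geq11m-q\geq10m$.
\item The plan $\pi_2=\theta Z_0$ has cost at most $N/4$.
\item Obtain $\pi_3$ from $Z$ by changing the count of each $v_j$ by the real number $\theta g_j$. Decreases are possible by~\eqref{eq:Z} and~\eqref{eq:g}. The increases total at most $4tq$, so they fit on members of the sets $R_{v_j}$ that $Z$ does not use. This plan has sum $\sigma(Z)+\theta g$ and cost at most $N/4+4tq\cdot2N/m\leq3N/8$.
\end{itemize}
By~\eqref{eq:g}, we have $\sigma(W_1)+\sigma(Z_0)=\sigma(Z)-g$. The three sums therefore add up to $(1+\theta)\sigma(Z)$, which has norm at most $10t\Delta$. Hence $(\pi_1+\pi_2+\pi_3)/10$ is feasible in~\eqref{eq:N}. Its cost is at most $9N/80<N=N_m(s)$, a contradiction. \QEDA

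\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

($\impliedby$) This direction is Lemma~\ref{lem:known}(a).

\medskip
\noindent($\implies$) Fix a core outcome, and take $f_l$ from Lemma~\ref{lem:known}(b). For $E\subseteq L$, define
\begin{equation}\label{eq:phi}
\varphi(s)=\min_{l\in L\setminus E}\big[f_l(x_l^*+s)-f_l(x_l^*)\big],\qquad
\tilde\psi_l(x)=\begin{cases}f_l(x)&l\in E,\\p_l+\varphi(x-x_l^*)&l\notin E.\end{cases}
\end{equation}
If $E=L$, put $\varphi=0$. We have $\varphi(0)=0$ and $\tilde\psi_l\leq f_l\leq c_l+u_l$, with equality throughout at $x_l^*$. Call $E$ \textit{sufficient} if $(x^*,y^*)$ minimizes $\sum_l\tilde\psi_l(x_l)+d(y)$ over all dispatches.

\medskip
\noindent\textit{Step 1: A sufficient set gives the equilibria in (a) and (b).} There are finitely many dispatches. So we can replace the infinite values of $\varphi$, and of $\tilde\psi_l$ for $l\in E$, by a large constant while keeping $(x^*,y^*)$ optimal. The inequalities above remain valid.

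Let $\psi_l$ equal $\tilde\psi_l$ except that $\psi_l(0)=0$. Since $\tilde\psi_l(0)\leq f_l(0)=0$, with equality if $x_l^*=0$, this change only raises prices at quantities that are not dispatched. So (ii) holds. Condition (i) holds because $\psi_l\leq c_l+u_l$, with equality at $x_l^*$. This is an equilibrium that satisfies~\eqref{eq:common}.

For (b), note that the functions $\tilde\psi_l-\tilde\psi_l(0)$ also form an equilibrium, because additive constants affect neither (i) nor (ii). Its bidder utilities are $u_l-\tilde\psi_l(0)\geq u_l$, and they belong to a core point by Lemma~\ref{lem:known}(a). If $u$ is bidder-optimal, it follows that $\tilde\psi_l(0)=0$ for all $l$. Thus~\eqref{eq:common} holds at $0$. For $l\notin E$, the function $\psi_l$ is then determined by $x_l^*$, which takes at most $(\Delta+1)^t$ values.

\medskip
\noindent\textit{Step 2: A reference point.} We use the Shapley-Folkman argument~\cite{starr} and proximity as in~\cite{ew}. Let $I$ consist of all bidders and devices. Write $f_j=d_j$ for a device, and $w^*=(x^*,y^*)$.

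Consider the linear program in which each $i\in I$ chooses a probability distribution on its domain, the means add up to $D$, and the total expected value of the $f_i$ is minimized. In a basic optimal solution, at most $t$ distributions have more than one support point. Let $\lambda$ be an optimal multiplier of the balance equations. By complementary slackness, the support of distribution $i$ lies in the set $M_i$ of minimizers of $f_i(w)-\lambda^\top w$. Choosing one support point for each $i$ gives a vector $z$ with
\begin{equation*}
z_i\in M_i\quad\forall i\in I,\qquad\norm{b}\leq t\Delta,\quad\text{where }b=D-\sum_iz_i.
\end{equation*}
Among all vectors with these two properties, choose $z$ so that $E_0=\{i\mid z_i\neq w_i^*\}$ is smallest.

We claim that $|E_0|<V$. Otherwise, Lemma~\ref{lem:steinitz} gives a nonempty $A\subseteq E_0$ with $\sum_{i\in A}(w_i^*-z_i)=0$. Replacing $w^*$ by $z$ on $A$ gives a dispatch, so $\sum_Af_i(w_i^*)\leq\sum_Af_i(z_i)$ by Lemma~\ref{lem:known}(b). Since the terms in $\lambda$ cancel, this forces $w_i^*\in M_i$ for all $i\in A$. Replacing $z$ by $w^*$ on $A$ then keeps $b$ and shrinks $E_0$, a contradiction.

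\medskip
\noindent\textit{Step 3: A small sufficient set.} Let $i$ offer the moves $s$ for which $z_i+s$ is in its domain, at the costs
\begin{equation*}
r_i(s)=f_i(z_i+s)-f_i(z_i)-\lambda^\top s\geq0.
\end{equation*}
Let $E_1$ be the set from Lemma~\ref{lem:kernel}, and put $E=(E_0\cup E_1)\cap L$. Then $|E|\leq K$, and $z_l=x_l^*$ for every bidder $l\notin E$.

Take a dispatch $w=(x,y)$ for which $\Psi=\sum_l\tilde\psi_l(x_l)+d(y)$ is finite, with $\tilde\psi_l$ as defined in~\eqref{eq:phi}. We form a plan from the nonzero moves $w_i-z_i$. Devices and bidders in $E$ make their own moves. The move of a bidder outside $E$ is given to a bidder outside $E$ who attains the minimum in~\eqref{eq:phi} for that move. This integer plan is $E_1$-admissible, has sum $b$, and costs $\Psi-\sum_if_i(z_i)-\lambda^\top b$.

Lemma~\ref{lem:kernel} gives an integer admissible plan with sum $b$ and no larger cost. Applying its moves to $z$ yields a dispatch $w'$ with $\sum_if_i(w_i')\leq\Psi$. By Lemma~\ref{lem:known}(b),
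\begin{equation*}
\Psi\geq\sum_if_i(w_i^*)=\sum_l\tilde\psi_l(x_l^*)+d(y^*).
\end{equation*}
Hence $E$ is sufficient. \QEDA

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=\Delta^t$ and $\gamma=n(n+1)/2-1/2$. Each bidder's domain consists of $0$ and its two quantities in the table. The demand is $D=\sum_lx_l^*$.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Bidders & Number & $x_l^*$ & $c_l(x_l^*)$ & $x_l^\circ$ & $c_l(x_l^\circ)$\\
\hline
Group $1$, with $l=1,\ldots,n$ & $\Delta^t$ & $e_1$ & $0$ & $2e_1$ & $l$\\
\hline
Group $a$, for $2\leq a\leq t$ & $\Delta^{t-a+1}$ & $\Delta e_{a-1}$ & $0$ & $e_a$ & $0$\\
\hline
Block bidder & $1$ & $\Delta e_t$ & $\gamma$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
We have $D_1=2n$ and $D_a=\Delta^{t-a+1}$ for $a\geq2$, so $x^\circ$ is also a dispatch.

If the block is rejected, the balances of types $t,t-1,\ldots,1$ force $x=x^\circ$ one group after another, and the cost is $\gamma+1/2$. If the block is accepted, the cost is at least $\gamma$. Equality requires that no bidder in group~$1$ supplies $2e_1$, and then the balances of types $1,\ldots,t$ force $x=x^*$. So $x^*$ is the unique optimum, and every equilibrium uses it by Lemma~\ref{lem:known}(a).

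In an equilibrium, put
\begin{equation*}
\eta_l=\big[c_l(x_l^\circ)-c_l(x_l^*)\big]-\big[\psi_l(x_l^\circ)-\psi_l(x_l^*)\big].
\end{equation*}
Condition (i) gives $\eta_l\geq0$ for all bidders, and (ii) gives $\sum_l\eta_l\leq1/2$. For bidder $l$ of group~$1$, it follows that $\psi_l(2e_1)-\psi_l(e_1)\in[l-1/2,\,l]$. These intervals are disjoint. Under~\eqref{eq:common}, the increment equals $\varphi(e_1)$ for every such bidder outside $E$, so at most one of them is outside $E$. \QEDA

\section{Proof of Proposition~\ref{prop:zonal}}\label{app:zonal}

We call the types zones, and we measure moves from $(x^*,y^*)$. There are $2t\Delta$ moves $s$ along the axes. For each of them, place in $E$ the $2t\Delta$ bidders with the smallest finite values of $f_l(x_l^*+s)-f_l(x_l^*)$, or all bidders with finite values if there are fewer. Then $|E|\leq4t^2\Delta^2$. By Step~1 of Appendix~\ref{app:main}, we only need to show that $E$ is sufficient.

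Suppose not. Then some family of moves, with at most one per participant, has sum zero and negative cost under the functions $\tilde\psi_l$ and $d_j$. Take a minimal such family. No proper nonempty subfamily sums to zero, since it or its complement would have negative cost. Each move is an increase in one zone, a decrease in one zone, or a unit transfer between zones. By Lemma~\ref{lem:known}(b), they are not all transfers.

The transfers therefore contain no cycle, and they split into unit paths from zones with a net increase to zones with a net decrease. Let $\tau_{ab}$ be the number of paths from $a$ to $b\neq a$. Let $\tau_{aa}$ be the smaller of the total increase and the total decrease in $a$. The increases in $a$ total $\sum_b\tau_{ab}$, and the decreases in $b$ total $\sum_a\tau_{ab}$.

Lay the increases in $a$ end to end on a line, and cut it into left-open intervals of lengths $\tau_{ab}$. Do the same for the decreases in $b$, and identify the two intervals belonging to $(a,b)$ by a translation. Suppose that $\Delta+1$ increases end in this interval. For each of these endpoints, record its distance on the line of $b$ from the last endpoint of a decrease at or before it, counting the origin as an endpoint. The distances lie in $\{0,\ldots,\Delta-1\}$, so two are equal.

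The increases between these two points have the same total as a run of decreases in $b$, and this total is at most $\tau_{ab}$. Together with that many paths from $a$ to $b$, or none if $a=b$, they form a nonempty subfamily with sum zero. It omits the increase ending at the first point, which contradicts minimality. So each zone has at most $t\Delta$ increases and, by symmetry, at most $t\Delta$ decreases.

Now let a bidder outside $E$ make a move $s$ in the family. Since $\varphi(s)$ is finite, $E$ contains $2t\Delta$ bidders who offer $s$ at a cost of at most $\varphi(s)$. The zone of $s$ has fewer than $2t\Delta$ other increases and decreases, so one of these bidders is unused and can take over the move. After all such replacements, we obtain a dispatch that contradicts Lemma~\ref{lem:known}(b). \QEDA

\section{Proof of Proposition~\ref{prop:cont}}\label{app:cont}

For $w\in\R^t$, let $[w]$ be the random integer vector obtained by rounding the entries independently up or down, so that $\mathbb E[w]=w$. If $w$ is in the domain of a cost $c$, then so is $[w]$, and $\mathbb E\,c([w])=c(w)$ by assumption.

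Consider a real dispatch $(w_i)_{i\in I}$. For each type, the fractional parts of the participants' quantities have an integer sum. The points of a unit cube with a given integer coordinate sum form a polytope with integer vertices. So these quantities can be rounded at random while preserving their sum and their means. Doing this independently for the $t$ types gives a random integer dispatch whose $i$th entry is distributed as $[w_i]$. Zero quantities stay zero. Hence restricting the market to integers changes neither the values $J(S)$ nor the core, and an integer optimum exists.

Take the finite functions $\tilde\psi_l$ and $\varphi$ of Appendix~\ref{app:main} for the integer market. Extend them by $\tilde\psi_l(x)=\mathbb E\,\tilde\psi_l([x])$ and $\varphi(s)=\mathbb E\,\varphi([s])$. Since $x_l^*$ is integer, $\tilde\psi_l(x)=p_l+\varphi(x-x_l^*)$ still holds for $l\notin E$. Taking expectations gives $\tilde\psi_l\leq c_l+u_l$ on $\X_l$. The operator's cost of a real dispatch is an average of its costs of integer dispatches, so $(x^*,y^*)$ remains optimal. Resetting the value at $0$, as in Step~1 of Appendix~\ref{app:main}, gives the equilibria in (a) and (b). The converse holds because the proof of Lemma~\ref{lem:known}(a) does not use integrality. \QEDA

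\end{document}
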